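\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
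\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Universality of Online Mean-Field Learning: Prescribed Dynamics and Finite-Width Regret at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean-field two-layer network trained by noisy gradient descent on fixed data forgets its initialization, because its free energy is strictly convex along mixtures. We ask which maps from the initial to the final parameter distribution arise when the data come as a stream. We prove that every continuous map can be approximated. This holds for the fixed neuron $\tanh(x\cdot\theta)$ in dimension at least two, at every temperature and weight decay, with inputs in the unit ball and labels bounded in terms of the target and the accuracy. The proof uses the labels to implement Markov kernels and lets each neuron estimate the law of the whole population from the shared residual. It follows that periodic streams can produce multistability, subharmonics and chaos, and that uniform-in-time propagation of chaos can fail. We also construct a single bounded stream on which the static regret of the mean-field network is at most $C-T$, while that of the network of width $N$ is at least $T-C\log N$, for all $T$ and $N$. Thus the smallness condition in the particle regret bounds of Bayraktar, Han and Zhang cannot be removed.
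\\[2ex]
\noindent{\textbf{Keywords}: Online learning, mean-field Langevin dynamics, universal approximation, propagation of chaos, regret lower bounds.}
\\[2ex]
\noindent{\textbf{Mathematics Subject Classification:} 60H30, 60J60, 93B05, 68T07.}
\end{abstract}

\section{Introduction}

Many learning systems are trained while their data are still arriving. The loss then changes during training, and one would like to know which guarantees for a fixed loss survive. Wide two-layer networks are a good test case, because their guarantees are unusually strong. In the mean-field limit, noisy gradient descent is the Wasserstein gradient flow of a free energy that is strictly convex along mixtures \citep{mei}. For bounded smooth neurons, this flow converges exponentially to a unique minimizer \citep{nitanda,chizat}, and finite networks follow it uniformly in time \citep{chen}. Both facts hold for every temperature $\beta>0$, every weight decay $\lambda>0$, and labels of any size.

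\cite{bhz} run the same dynamics on a continuous data stream and study its regret. They prove that a network of width $N$ loses only $O(T/N)$ against the mean-field limit over a horizon $T$, provided that
\begin{equation}\label{eq:small}
\eta\beta^2>8C_\sigma^2C_1^2 .
\end{equation}
Here $\eta$ is a time-uniform logarithmic Sobolev constant of the flow, and $C_\sigma$ and $C_1$ bound the neuron and its gradient. They leave open whether \eqref{eq:small} can be relaxed, and they ask for regret lower bounds. Since every instantaneous loss is convex along mixtures, the fixed-data theory suggests that \eqref{eq:small} might be an artifact of the proof.

We approach this through a more basic question. A finite piece of the stream turns an initial parameter distribution into a final one, and so defines a self-map of the Wasserstein space. We call it a \emph{learning map}. If the neuron, the algorithm and its hyperparameters are all fixed, which learning maps can the data produce? It turns out that convexity imposes no restriction that survives approximation. We prove the following results for all $\lambda,\beta>0$, for a class of neurons containing $\tanh(x\cdot\theta)$ and $e^{-|\theta-x|^2}$ in dimension $d\ge2$.
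\begin{itemize}
\item[(1)] Theorem \ref{thm:universal} shows that learning maps are dense among all continuous self-maps of $(\cP_1(\R^d),\cW_1)$, for uniform convergence on compact sets. The main step is Lemma \ref{lem:coin}. Neurons interact only through one scalar residual, yet a suitable stream makes each of them record this residual in its own position, until it knows the law of the population.

\item[(2)] Theorem \ref{thm:periodic} shows that a periodic stream can make the predictions follow any prescribed continuous recursion forever, up to a small error at each step. The conclusion is stable under small perturbations of the stream. Corollary \ref{cor:chaos} deduces multistability, subharmonics and chaos.

\item[(3)] Theorem \ref{thm:poc} gives a periodic environment, with or without nondegenerate data noise, in which the long-run discrepancy between the finite network and its mean-field limit is bounded below independently of the width.

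\item[(4)] Theorem \ref{thm:regret} gives one bounded Lipschitz stream on which the mean-field learner beats the best fixed distribution in hindsight at a linear rate, whereas every finite network has linear static regret after a time of order $\log N$. Hence \eqref{eq:small} cannot be dropped. For these neurons it cannot even be replaced by a condition on $\lambda$ and $\beta$ alone.
\end{itemize}

Our streams are designed for the purpose, and their labels are bounded but large. Proposition \ref{prop:stab} shows that large labels are unavoidable in a statement covering all $\lambda$. If the amplitude of the neuron is an input, a rescaling in Section \ref{sec:regret} gives labels in $[-1,1]$ at low temperature.

The results draw on the long-time theory of McKean-Vlasov equations, on control theory, and on online learning. The positive results for time-dependent losses that we know rely on displacement convexity \citep{guo} or on weak interaction \citep{lackerleflem,monmarche,bhz}. Multiple equilibria are classical for non-convex energies \citep{dawson}, and \cite{feng} study non-uniqueness in time-inhomogeneous models. \cite{mourrat} find oscillations in a two-player descent-ascent flow at low temperature. For noiseless training on fixed data, \cite{glasgow} prove uniform-in-time propagation of chaos under fast loss decay. \cite{wangyang} show that under slower decay the uniform error still vanishes, but possibly only as a power of $1/\log N$. In our examples there is a single learner, every frozen loss has a globally attracting minimizer, the temperature is arbitrary, and the error does not vanish at all. Breakdown of a mean-field limit at logarithmic times is known for Vlasov equations \citep{hankwan}.

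On the control side, the closest work is that of \cite{geshkovski}, who match finitely many pairs of measures by tuning the interaction of a Transformer. \cite{furuya} and \cite{lavenant} approximate maps between measures by measure-dependent pushforwards. Here the interaction is dictated by the squared loss, and only the data can be chosen. Our linear steps adapt familiar devices: fast averaging of vector fields \citep{elamvazhuthi}, control of finite ensembles \citep{agrachev}, and compression of boxes before transport \citep{ruiz}. Labels are used as controls by \cite{andersson}. Other universality theorems for learning dynamics design the network \citep{abbe,welper} or the game \citep{andrade} to suit the target. We credit further ingredients where they are used.

Section \ref{sec:formulation} sets up the model. Section \ref{sec:universal} presents the universality theorem, Section \ref{sec:periodic} treats periodic environments, and Section \ref{sec:regret} treats regret. Section \ref{sec:future} lists open questions. The appendices contain the proofs.

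{\bf Notation}. We write $\ang{\rho,f}=\int f\,d\rho$ and $M_k(\rho)=\int|\theta|^k\rho(d\theta)$. The space $\cP_1$ consists of probability measures on $\R^d$ with $M_1<\infty$, and it carries the Wasserstein distance $\cW_1$. For a finite set $I$, $\cP(I)$ is the probability simplex, and $\Ber(q)$ is the Bernoulli law with mean $q$. Relative entropy is $D_{KL}$, the closed ball is $\bB(a,r)$, and $\nabla$ acts on $\theta$. A \emph{test potential} is an odd function in $C_c^\infty(\R^d)$. Constants $C$ may change from line to line.

\section{Formulation}\label{sec:formulation}

Fix $d\ge2$ and arbitrary $\lambda,\beta>0$, and let $\cX$ be the closed unit ball of $\R^n$. A \emph{stream} is a continuous path $Z_t=(X_t,Y_t)\in\cX\times\R$ of inputs and labels. A random stream is independent of the training noise, and the laws of neurons are then conditional on it.

\subsection{Online two-layer networks}

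We use the model of \cite{bhz}. The mean-field learner is
\begin{equation}\label{eq:mf}
d\theta_t=-\big[\lambda\theta_t+2\big(\ang{\rho_t,\sigma(X_t,\cdot)}-Y_t\big)\nabla\sigma(X_t,\theta_t)\big]dt+\sqrt{2\beta}\,dB_t,\qquad \rho_t=\Law(\theta_t).
\end{equation}
The network of width $N\ge2$ is driven by independent Brownian motions:
\begin{equation}\label{eq:particle}
d\theta^{i,N}_t=-\Big[\lambda\theta^{i,N}_t+2\Big(\frac1{N-1}\sum_{j\ne i}\sigma(X_t,\theta^{j,N}_t)-Y_t\Big)\nabla\sigma(X_t,\theta^{i,N}_t)\Big]dt+\sqrt{2\beta}\,dB^i_t .
\end{equation}
Its one-neuron marginal is $\rho^{1,N}_t$ and its empirical measure is $\hat\rho^N_t$. Whenever we compare the two systems, $\rho_0=\gamma_0\propto e^{-\lambda|\theta|^2/(2\beta)}$ and the neurons start independently with law $\gamma_0$. Two assumptions are in force throughout.

\begin{assumption}\label{A:reg}
The neuron is $C^2$ in $\theta$. On $\cX\times\R^d$ it satisfies $|\sigma|\le C_\sigma$, $|\nabla\sigma|\le C_1$, $|D^2_{\theta\theta}\sigma|\le C_2$, and
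\[
|\sigma(x,\theta)-\sigma(x',\theta)|+|\nabla\sigma(x,\theta)-\nabla\sigma(x',\theta)|\le C(1+|\theta|)|x-x'| .
\]
\end{assumption}

\begin{assumption}\label{A:rich}
For every test potential $V$, the field $\nabla V$ is a uniform limit on $\R^d$ of linear combinations of the fields $\nabla\sigma(x,\cdot)$, $x\in\cX$.
\end{assumption}

Under Assumption \ref{A:reg} the coefficients are Lipschitz in the parameters and in $\cW_1$, so both systems are well posed \citep{sznitman}. Assumption \ref{A:rich} involves only odd potentials so that odd activations are covered.

\begin{lemma}\label{lem:examples}
With $n=d$, the neurons $\tanh(x\cdot\theta)$ and $e^{-|\theta-x|^2}$ satisfy Assumptions \ref{A:reg} and \ref{A:rich}.
\end{lemma}

After multiplication by a smooth cutoff in $x$ that equals one on $\cX$, the Gaussian neuron is a Schwartz function of $(x,\theta)$. It therefore also satisfies Assumption 3.1 of \cite{bhz}.

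\subsection{Learning maps}

For a continuous path $z=(x,y):[0,\tau]\to\cX\times\R$, let $S^z:\cP_1\to\cP_1$ send $\rho_0$ to $\rho_\tau$ under \eqref{eq:mf}. We compare self-maps of $\cP_1$ by the relative error
\[
\sd(\Psi,\Psi'):=\sup_{\rho\in\cP_1}\frac{\cW_1(\Psi\rho,\Psi'\rho)}{1+M_1(\rho)} .
\]
By Assumption \ref{A:rich}, we can fix $x_*\in\cX$ such that $g:=\sigma(x_*,\cdot)$ is not constant.

\begin{definition}
A \emph{block} is a Lipschitz path $z:[0,\tau]\to\cX\times\R$ with $z_0=z_\tau=(x_*,0)$, and $S^z$ is its \emph{learning map}. A constant block is a \emph{pause}. We denote by $\cS$ the set of maps $\Psi:\cP_1\to\cP_1$ with $\inf_z\sd(S^z,\Psi)=0$, where $z$ ranges over blocks.
\end{definition}

Blocks can be concatenated and repeated. The next proposition collects standard stability estimates. The last one follows the entropy argument of \cite{lacker}.

\begin{proposition}\label{prop:stab}
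Let $z,z'$ be continuous paths on $[0,\tau]$ with labels bounded by $C_z$. Then
\begin{enumerate}
\item $\cW_1(S^z\rho,S^z\rho')\le\exp\{(2(C_\sigma+C_z)C_2+2C_1^2-\lambda)\tau\}\,\cW_1(\rho,\rho')$;
\item $\sd(S^z,S^{z'})\le C\sup_t|z_t-z'_t|$, where $C$ depends on $z,z'$ only through $\tau$ and $C_z$;
\item $D_{KL}(S^z\rho\,\|\,S^z\rho')\le\exp\{2C_\sigma^2C_1^2\tau/\beta\}\,D_{KL}(\rho\,\|\,\rho')$.
\end{enumerate}
\end{proposition}

Thus an expanding learning map requires large labels when $\lambda$ is large. Strong expansion of relative entropy also requires a long block, however large the labels are.

\subsection{Regret}

For $z=(x,y)\in\cX\times\R$, the cost and the free energy are
\[
U(\rho,z)=\ang{\rho,\sigma(x,\cdot)}^2-2y\ang{\rho,\sigma(x,\cdot)}+\frac\lambda2M_2(\rho),\qquad F(\rho,z)=U(\rho,z)+\beta\int\rho\log\rho .
\]
We only need regret for deterministic streams.

\begin{definition}
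The static and dynamic regrets of the mean-field learner are
\[
\cR_S(T)=\int_0^TF(\rho_t,Z_t)dt-\inf_\nu\int_0^TF(\nu,Z_t)dt,\qquad
\cR_D(T)=\int_0^T\big(F(\rho_t,Z_t)-\inf_\nu F(\nu,Z_t)\big)dt .
\]
Replacing $\rho_t$ by $\rho^{1,N}_t$ defines $\cR_S(T;N)$ and $\cR_{\rm law}(T;N)$, respectively.
\end{definition}

\section{Universality of learning maps}\label{sec:universal}

The drift in \eqref{eq:mf} contains a label term, which we control and which can be large, and an interaction term, which is bounded. We first use the label term to implement linear maps. We then obtain all the nonlinearity from pauses, during which the label vanishes.

\subsection{Labels as controls}

The linear steps do not depend on the form of the interaction. Given a path $z=(x,y)$, a \emph{$z$-trajectory} is a solution, on any filtered probability space, of
\begin{equation}\label{eq:traj}
d\theta_t=-[\lambda\theta_t+2(m_t-y_t)\nabla\sigma(x_t,\theta_t)]dt+\sqrt{2\beta}\,dB_t,\qquad \E|\theta_0|<\infty,
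\end{equation}
where $m$ is any progressively measurable process with $|m_t|\le C_\sigma$. This covers the solution of \eqref{eq:mf} and each neuron of \eqref{eq:particle}. To keep track of regret, set $\bar\sigma(x,\theta)=\sigma(x,\theta)-\sigma(x,0)$ and
\[
\cL^z(\theta_\cdot):=-2\int_0^\tau y_t\,\bar\sigma(x_t,\theta_t)\,dt .
\]
We write $\cL^z(\theta)$ when the path is constant and equal to $\theta$.

\begin{lemma}\label{lem:flow}
Let $V$ be a test potential, $\Phi_s$ the flow of $-\nabla V$, and $\eps>0$. For every sufficiently small $\tau$ there is a block $z$ of length $\tau$ with the following properties.
\begin{enumerate}
\item Its labels are bounded by $C/\tau$, with $C$ independent of $\tau$.
\item $|\cL^z(\theta)-V(\theta)|\le\eps|\theta|$ for all $\theta\in\R^d$.
\item For every $z$-trajectory there is a random variable $\zeta$ with $\|\zeta\|_{L^2}\le\eps$ and
\[
|\theta_\tau-\Phi_1(\theta_0)|+\Big|\cL^z(\theta_\cdot)-\int_0^1V(\Phi_s(\theta_0))ds\Big|\le\eps(1+|\theta_0|)+\zeta .
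\]
\end{enumerate}
\end{lemma}

A \emph{finite kernel} is a Markov kernel $K(\theta)=\sum_{i\in I}f_i(\theta)\delta_{a_i}$ with $I$ finite and each $f_i$ continuous. It acts on measures by $\rho K=\sum_i\ang{\rho,f_i}\delta_{a_i}$. To implement $K$, we let the noise act briefly and then sort the neurons by the fine details of their positions.

\begin{lemma}\label{lem:kernel}
For every finite kernel $K$ and $\eps>0$, there is a block $z$ such that every $z$-trajectory satisfies
\[
\cW_1\big(\Law(\theta_\tau),\Law(\theta_0)K\big)\le\eps(1+\E|\theta_0|).
\]
In particular, the map $\rho\mapsto\rho K$ belongs to $\cS$.
\end{lemma}

\subsection{Reading the population through the residual}

\begin{lemma}\label{lem:semigroup}
The set $\cS$ is closed under composition and under limits in $\sd$.
\end{lemma}

For a finite set $I$, call a map $p:\cP_1\to\cP(I)$ \emph{attainable} if $\rho\mapsto\sum_ip_i(\rho)\delta_{a_i}$ belongs to $\cS$ for some distinct points $a_i$. By Lemmas \ref{lem:kernel} and \ref{lem:semigroup}, it then does so for every choice of points. Moreover, attainability is preserved by uniform limits and by composition with stochastic matrices. We may therefore regard a neuron as carrying a finite memory, which the labels can rewrite by any randomized rule.

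Such rules are linear in the law. The next lemma supplies the nonlinear operation: each neuron can keep its memory and toss an independent coin whose bias is a statistic of the whole population.

\begin{lemma}\label{lem:coin}
Let $p:\cP_1\to\cP(I)$ be attainable, let $A\subset I$, and put $q(\rho)=\sum_{i\in A}p_i(\rho)$. Then $\rho\mapsto p(\rho)\otimes\Ber(q(\rho))\in\cP(I\times\{0,1\})$ is attainable.
\end{lemma}

In the proof, the neurons in $A$ are gathered near one point and the others near a second point, where $g$ takes a different value. The residual is then affine in $q$, and so is the drift of every neuron during a pause. A single pause reveals almost nothing about this drift. We therefore alternate many short pauses with a kernel that updates a counter stored in the position of the neuron. The counter states must be far enough apart to survive the noise, yet close enough together to leave the residual undisturbed. In dimension $d\ge2$ both requirements can be met.

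\subsection{The universality theorem}

A map is \emph{cylindrical} if it has the form
\begin{equation}\label{eq:cyl}
\Psi(\rho)=\sum_{i\in I}\psi_i(\ang{\rho,f})\,\delta_{a_i},
\end{equation}
where $I$ is finite, $f:\R^d\to\R^k$ is bounded and continuous, and $\psi:\R^k\to\cP(I)$ is continuous. We pass from coins to such maps by Bernstein polynomials, as in the Bernoulli factory problem \citep{keane}.

\begin{theorem}\label{thm:universal}
Let $\lambda,\beta>0$ be arbitrary.
\begin{enumerate}
\item Every cylindrical map belongs to $\cS$.
\item For every compact set $\cK\subset\cP_1$, every continuous $\Psi:\cK\to\cP_1$ and every $\eps>0$, there is a block $z$ such that
\[
\sup_{\rho\in\cK}\cW_1(S^z\rho,\Psi\rho)\le\eps .
\]
\end{enumerate}
\end{theorem}

Learning maps are continuous, so the second claim identifies their closure on $\cK$ exactly. One block serves all initial laws in $\cK$, and $\Psi$ may split atoms or separate measures with the same support. The first claim controls the error globally, which is what allows us to iterate a block forever.

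\section{Periodic environments}\label{sec:periodic}

\subsection{Prescribed dynamics of the predictions}

Fix test inputs $x_1,\dots,x_k\in\cX$ and put $f=(\sigma(x_r,\cdot))_{r\le k}$. The vector of predictions $\ang{\rho,f}$ lies in the closed convex hull $\cY$ of $f(\R^d)$.

\begin{theorem}\label{thm:periodic}
Let $H:\cY\to\cY$ be continuous and let $\eps,R_0>0$. There are a Lipschitz periodic stream $z$, with period $\tau$, and $\delta>0$ with the following property. If $\sup_t|Z_t-z_t|\le\delta$ and $M_1(\rho_0)\le R_0$, then
\[
\big|\ang{\rho_{(j+1)\tau},f}-H(\ang{\rho_{j\tau},f})\big|\le\eps\qquad\text{for all }j\ge0 .
\]
\end{theorem}

\begin{corollary}\label{cor:chaos}
Let $J_1,\dots,J_l$ be disjoint closed intervals of positive length in $(\inf g,\sup g)$. For a stream of period $\tau$, write $u_j=\ang{\rho_{j\tau},g}$.
\begin{enumerate}
\item For every $R_0$ and every self-map $\pi$ of $\{1,\dots,l\}$, there is a periodic stream such that, whenever $M_1(\rho_0)\le R_0$, $u_j\in J_i$ implies $u_{j+1}\in J_{\pi(i)}$.
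\item There is a periodic stream such that, for every sequence $(i_j)_{j\ge0}$ in $\{1,\dots,l\}$, some initial law has $u_j\in J_{i_j}$ for all $j$.
\end{enumerate}
\end{corollary}

If $\pi$ is the identity, the learner remembers forever in which of $l$ regions it started. If $\pi$ is a cycle, its predictions return to their initial region only every $l$ periods of the data. The second claim is chaos in the sense of a topological horseshoe.

\subsection{Failure of uniform-in-time propagation of chaos}

Let $\Xi$ solve $d\Xi_t=-\Xi_tdt+dW_t$ in $\R^{n+1}$, with $\Xi_0=0$. For a Lipschitz periodic stream $z$ and $\delta\in[0,1]$, consider
\begin{equation}\label{eq:noisy}
Z_t=(1-\delta)z_t+\delta\,\frac{\Xi_t}{\sqrt{1+|\Xi_t|^2}} .
\end{equation}
This is a bounded It\^o process with bounded coefficients, nondegenerate when $\delta>0$. It satisfies Assumption 3.2 of \cite{bhz}.

\begin{theorem}\label{thm:poc}
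For every $\eps>0$ there is a Lipschitz periodic stream $z$ such that, for all sufficiently small $\delta\ge0$, the environment \eqref{eq:noisy} gives
\[
\inf_{N\ge2}\ \limsup_{t\to\infty}\big|\E\ang{\rho^{1,N}_t-\rho_t,g}\big|\ge\frac{\sup g-\inf g}{2}-\eps .
\]
\end{theorem}

For $\tanh$ neurons the right-hand side is $1-\eps$. By Pinsker's inequality, the conclusion of Lemma 5.1 of \cite{bhz} fails in this environment. When $n\ge3$ and $\delta=0$, we may perturb $z$ to a smooth periodic stream whose input curve is an embedded circle, and the proof is unchanged. The labels are then a fixed smooth function of the inputs. So the failure occurs even in noiseless regression with a target that does not drift.

\section{Regret bounds at finite width}\label{sec:regret}

A discrepancy between predictions need not be to the disadvantage of the finite network. The next theorem shows that it can be, for all widths at once and after only a logarithmic time.

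\begin{theorem}\label{thm:regret}
Let $\lambda,\beta>0$ be arbitrary. There are a deterministic bounded Lipschitz stream and a constant $C$ such that, for all $T\ge0$ and $N\ge2$,
\begin{equation}\label{eq:sep}
\cR_S(T)\le C-T,\qquad \cR_S(T;N)\ge T-C\log N .
\end{equation}
Moreover,
\begin{equation}\label{eq:sepU}
\E\int_0^T\big(U(\hat\rho^N_t,Z_t)-U(\rho_t,Z_t)\big)dt\ge T-C\log N .
\end{equation}
\end{theorem}

The stream begins with a block that depends on one real parameter $s$. It then alternates a chaotic block with short tests, each of which rewards a correct guess of a sign. The chaotic block extracts the next sign from ever finer details of $s$, so the mean-field learner passes every test. A network of width $N$ resolves $s$ only to precision $N^{-1/2}$. It thus behaves like one of $O(\sqrt N)$ fixed predictors, and none of these can guess random signs. This last step is the usual maximal inequality for finitely many experts \citep{cesa}.

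The benchmarks cancel in the difference of two regrets. Hence \eqref{eq:sep} gives
\[
\cR_{\rm law}(T;N)\ge\cR_D(T)+2T-C\log N ,
\]
whereas Theorem 5.2 of \cite{bhz} gives $\cR_{\rm law}(T;N)\le\cR_D(T)+CT/N$ under \eqref{eq:small}. Likewise, \eqref{eq:sepU} rules out the conclusion of their Lemma 5.5. With the Gaussian neuron, all their standing assumptions hold in our example. The results are consistent because $\eta$ depends on the size of the labels.

The time scale $\log N$ in \eqref{eq:sepU} is optimal. On any bounded stream, the synchronous coupling of \cite{sznitman} with independent copies of \eqref{eq:mf} has $L^2$ error at most $Ce^{Ct}/\sqrt N$. The left-hand side of \eqref{eq:sepU} is therefore at most $Ce^{CT}/\sqrt N$. On our stream, the width needed to keep this quantity bounded is thus $e^{\Theta(T)}$.

Finally, large labels can be traded for low temperature. Consider the neuron $x_0\sigma(x,\theta)$, with an additional input $x_0\in[0,1]$. For $a\in(0,1]$, feed it the input $(a,X_{a^2t})$ and the label $aY_{a^2t}$, and use the parameters $(a^2\lambda,a^2\beta)$. Both systems are then time changes of the original ones, and the regrets at time $T$ equal the original regrets at time $a^2T$. So, for each fixed ratio $\lambda/\beta$, every example in this paper can be run with labels in $[-1,1]$ at all sufficiently low temperatures.

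\section{Future directions}\label{sec:future}

Several questions remain. First, we do not determine the best condition of the form \eqref{eq:small}, or the smallest labels that produce instability. Second, the stream in Theorem \ref{thm:regret} is finely tuned, and we do not know whether the regret separation is stable under data noise, as Theorem \ref{thm:poc} is. Third, the proof uses $d\ge2$ both to sort neurons and to store the counters, and the case $d=1$ is open. Finally, for the neuron $a\tanh(w\cdot x+b)$ every learning map commutes with $\theta\mapsto-\theta$, where $\theta=(a,w,b)$. One may ask whether such symmetries are the only obstruction to universality.

\appendix

\section{Proofs of Section \ref{sec:formulation}}

\begin{proof}[{\bf Proof of Lemma \ref{lem:examples}}]
Assumption \ref{A:reg} follows by differentiation. For the Gaussian neuron, the $x$-derivatives at $x=0$ are limits of finite differences in the Schwartz space. They span the functions $P(\theta)e^{-|\theta|^2}$ with $P$ polynomial. This is the span of the rescaled Hermite functions, which is dense in the Schwartz space. For $\tanh$, we combine a duality argument in the manner of \cite{cybenko} with a plane-wave argument in the manner of \cite{nuland}.

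{\bf Step 1: One dimension}. We claim that the functions $\sech^2(r\,\cdot)$, $0<r\le1$, span a dense subspace of $C_0([0,\infty))$. Let a finite signed measure $\mu$ annihilate them. The function $r\mapsto\int\sech^2(ru)\mu(du)$ is holomorphic in the right half-plane, because $\sech$ is bounded on every sector $|\arg r|\le\alpha<\pi/2$. It thus vanishes for all $r>0$. Letting $r\to\infty$ gives $\mu(\{0\})=0$.

Let $\tilde\mu$ be the image of $\mu$ under the logarithm, and put $k(v)=\sech^2(e^v)-\sech^2(2e^v)$. Then $\int k(v+w)\tilde\mu(dw)=0$ for all $v$. The function $k$ is positive and decays exponentially, so its Fourier transform is analytic and has only isolated zeros. The Fourier transform of $\tilde\mu$ is continuous and must therefore vanish. Hence $\mu=0$.

{\bf Step 2: Plane waves}. A test potential can be written as $V(\theta)=\int\sin(\xi\cdot\theta)w(\xi)d\xi$ with $w$ a real Schwartz function. In polar coordinates,
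\[
\nabla V(\theta)=\int_{S^{d-1}}e\,h_e(e\cdot\theta)\,de,\qquad h_e(u)=\int_0^\infty r^d\cos(ru)w(re)\,dr .
\]
Each $h_e$ is even, and $e\mapsto h_e$ is continuous into $C_0(\R)$. Let $G_\delta$ be a Riemann sum for the first integral, over a partition into cells of diameter at most $\delta$. Since $\nabla\sigma(re,\theta)=re\sech^2(re\cdot\theta)$, Step 1 puts $G_\delta$ in the required uniform closure.

As $\delta\to0$, $G_\delta\to\nabla V$ locally uniformly. Given $\eps>0$, choose $L$ with $|h_e(u)|\le\eps$ for all $e$ and $|u|\ge L$. If $|\theta|\ge R$, the cells whose sample point $e$ has $|e\cdot\theta|<L$ lie in a band of half-width $L/R+\delta$ around $\theta^\perp$. Thus $|G_\delta(\theta)|\le C(\eps+L/R+\delta)$. Since $\nabla V$ has compact support, the convergence is uniform on $\R^d$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:stab}}]
Couple the initial laws optimally and use the same Brownian motion. The difference $\Delta_t$ of two solutions satisfies, for almost every $t$,
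\[
\frac{d}{dt}|\Delta_t|\le\big(2(C_\sigma+C_z)C_2-\lambda\big)|\Delta_t|+2C_1^2\,\E|\Delta_t| .
\]
Taking expectations gives the first claim. For different paths, the right-hand side gains the term $C\sup_s|z_s-z'_s|(1+|\theta_t|+\E|\theta_t|)$. Since $\E|\theta_t|\le\E|\theta_0|+C$, Gr\"onwall's inequality gives the second claim.

For the third, we may assume $D_{KL}(\rho\|\rho')<\infty$. Let $H_t$ be the relative entropy of the path laws on $[0,t]$, and let $m_t,m'_t$ be the two predictions at $x_t$. Girsanov's theorem gives $H_t\le H_0+\beta^{-1}C_1^2\int_0^t(m_s-m'_s)^2ds$. Pinsker's inequality gives $(m_s-m_s')^2\le2C_\sigma^2H_s$. We conclude by Gr\"onwall's inequality.
\end{proof}

The following estimates are used repeatedly. Let $o_t(\theta,\cdot)$ be the Gaussian transition density of $d\theta_t=-\lambda\theta_tdt+\sqrt{2\beta}dB_t$.

\begin{lemma}\label{lem:basic}
Let $\theta_\cdot$ be a $z$-trajectory with laws $\rho_t$, and put $\bar b=2(C_\sigma+\sup_t|y_t|)C_1$.
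\begin{enumerate}
\item We have $\theta_t=e^{-\lambda t}\theta_0+\xi_t$, where $\|\xi_t\|_{L^2}\le\min\{\bar b/\lambda+\sqrt{d\beta/\lambda},\ \bar bt+\sqrt{2d\beta t}\}$.
\item We have $D_{KL}(\rho_t\|\rho_0o_t)\le\bar b^2t/(4\beta)$. For $0<t\le1$,
\[
\int\rho_t\log\rho_t\le\frac{\bar b^2t}{4\beta}+\frac d2\log\frac1t+C(d,\lambda,\beta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The drift in \eqref{eq:traj} is $-\lambda\theta_t$ plus a term bounded by $\bar b$. Variation of constants gives the first claim. Removing the bounded term by Girsanov's theorem gives the relative entropy bound. Finally, $\int\rho_t\log\rho_t\le D_{KL}(\rho_t\|\rho_0o_t)+\log\sup o_t$.
\end{proof}

\section{Proofs of Section \ref{sec:universal}}

\subsection{Labels as controls}

\begin{proof}[{\bf Proof of Lemma \ref{lem:flow}}]
Let $\delta\in(0,\min\{\eps,1\})$. Below, $C$ may depend on $V$, and $C_\delta$ also on $\delta$.

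{\bf Step 1: The block}. By Assumption \ref{A:rich}, there is a finite sum $\tilde V=\sum_jc_j\bar\sigma(x_j,\cdot)$ with $|\nabla\tilde V-\nabla V|\le\delta$. Both functions vanish at the origin, so $|\tilde V(\theta)-V(\theta)|\le\delta|\theta|$. Choose a Lipschitz path $(\hat x,\hat y)$ of period one, starting at $(x_*,0)$, whose input stays at each $x_j$ in turn. Let $\hat y$ vanish while the input moves, and let $-2\int\hat y=c_j$ over the stay at $x_j$. Then
\[
w(s,\theta):=-2\hat y(s)\bar\sigma(\hat x(s),\theta)
\]
has time average $\tilde V(\theta)$. Both $w$ and $\nabla w$ are bounded by $C_\delta$ and $C_\delta$-Lipschitz in $\theta$. For an integer $k\geq1$ and $\tau\le1$, define
\[
x_t=\hat x(kt/\tau),\qquad y_t=\tau^{-1}\hat y(kt/\tau),\qquad 0\le t\le\tau .
\]
Then $\cL^z(\theta_\cdot)=\int_0^1w(ks,\theta_{s\tau})ds$ and $\cL^z(\theta)=\tilde V(\theta)$. This gives the first two claims.

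{\bf Step 2: Averaging}. Let $\vartheta$ solve $\dot\vartheta_s=-\nabla w(ks,\vartheta_s)$ with $\vartheta_0=\theta_0$. It moves by at most $C_\delta/k$ on each interval $[j/k,(j+1)/k]$. Freezing it on these intervals gives, for $s\le1$,
\[
\Big|\int_0^s\big(\nabla w(kr,\vartheta_r)-\nabla\tilde V(\vartheta_r)\big)dr\Big|+\Big|\int_0^1\big(w(kr,\vartheta_r)-\tilde V(\vartheta_r)\big)dr\Big|\le\frac{C_\delta}k .
\]
We apply Gr\"onwall's inequality with the Lipschitz constant of $\nabla V$ to obtain $\sup_{s\le1}|\vartheta_s-\Phi_s(\theta_0)|\le C\delta+C_\delta/k$. Since $|\Phi_s(\theta_0)|\le|\theta_0|+C$, it follows that
\[
\Big|\int_0^1w(ks,\vartheta_s)ds-\int_0^1V(\Phi_s(\theta_0))ds\Big|\le C\delta(1+|\theta_0|)+\frac{C_\delta}{k} .
\]

{\bf Step 3: The remaining terms}. Every $z$-trajectory satisfies
\[
\theta_{s\tau}=\theta_0-\int_0^s\nabla w(kr,\theta_{r\tau})dr-\int_0^{s\tau}\big(\lambda\theta_t+2m_t\nabla\sigma(x_t,\theta_t)\big)dt+\sqrt{2\beta}B_{s\tau}.
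\]
Gr\"onwall's inequality yields
\[
\sup_{s\le1}|\theta_{s\tau}-\vartheta_s|\le C_\delta\Big(\tau(1+|\theta_0|)+\sup_{t\le\tau}|B_t|\Big).
\]
The same bound holds for $|\cL^z(\theta_\cdot)-\int_0^1w(ks,\vartheta_s)ds|$. Choose $\delta$ small, then $k$ large, and then $\tau$ small. The third claim follows with $\zeta=C_\delta\sup_{t\le\tau}|B_t|$.
\end{proof}

Let $\cG_R$ be the set of finite compositions of the maps $\Phi_1$ associated with test potentials supported in $\bB(0,R)$. It is a group of Lipschitz diffeomorphisms, each of which satisfies $|\Phi(\theta)|\le\max\{|\theta|,R\}$. By concatenating blocks from Lemma \ref{lem:flow}, we obtain, for each $\Phi\in\cG_R$ and $\eps>0$, a block all of whose trajectories satisfy
\begin{equation}\label{eq:group}
\E|\theta_\tau-\Phi(\theta_0)|\le\eps(1+\E|\theta_0|).
\end{equation}

\begin{proof}[{\bf Proof of Lemma \ref{lem:kernel}}]
We may assume that the $a_i$ are distinct and that $\eps<1$. In Steps 1 and 2, let $R\ge1+\max_i|a_i|$, $Q=[-3R,3R]^d$ and $\kappa=4\sqrt d+7$.

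{\bf Step 1: Sorting boxes}. Consider finitely many disjoint closed boxes $P_j\subset Q$, indices $i(j)\in I$, and $\delta\in(0,1)$. We claim that some $\Phi\in\cG_{\kappa R}$ maps each $P_j$ into $\bB(a_{i(j)},\delta)$.

Let $v=5Re_1$, and let $\chi$ be an even cutoff that equals one on $\bB(0,(\kappa-1)R)$ and is supported in $\bB(0,\kappa R)$. The time-one map of the test potential $-\chi(\theta)v\cdot\theta$ translates $(-4R,4R)^d$ by $v$, into the half-space $\{\theta\cdot e_1>0\}$. Every smooth function compactly supported in the translated cube has an odd extension. After conjugating by this translation, we may therefore use arbitrary smooth potentials compactly supported in $(-4R,4R)^d$.

Let $c_j$ be the center of $P_j$. Choose targets $c'_j$ in the interior of $\bB(a_{i(j)},\delta)$, distinct from one another and from all centers. Since $d\ge2$, we can move the centers to their targets one at a time, along polygonal paths in the cube that avoid the other points. A segment from $c$ to $c'$ is traversed using a potential that equals $(c-c')\cdot\theta$ near the segment and vanishes near the other points. By continuity, the resulting map sends a neighborhood of each $c_j$ into its target ball. Precede it by the time-one map of a potential that equals $\Gamma|\theta-c_j|^2$ near each $P_j$. For large $\Gamma$, this shrinks every box into the required neighborhood.

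{\bf Step 2: A local version}. We claim that, for every such $R$, there is a block whose trajectories satisfy
\begin{equation}\label{eq:local}
\cW_1\big(\Law(\theta_\tau),\Law(\theta_0)K\big)\le\eps+\kappa'\,\E(|\theta_0|-R)_+,\qquad\kappa':=\kappa+5 .
\end{equation}
The point is that $\kappa'$ depends only on $d$. The block is a pause of length $h$ followed by an approximation of some $\Phi\in\cG_{\kappa R}$.

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Put $K\varphi=\sum_i\varphi(a_i)f_i$ and $\psi=\varphi\circ\Phi-K\varphi$. Then $|K\varphi|\le R$ and $|\psi(\theta)|\le|\theta|+(\kappa+1)R$. We decompose
\begin{equation}\label{eq:three}
\E\varphi(\Phi(\theta_h))-\E K\varphi(\theta_0)=\E[K\varphi(\theta_h)-K\varphi(\theta_0)]+\E[(\psi\mathbf 1_{Q^c})(\theta_h)]+\E[(\psi\mathbf 1_Q)(\theta_h)].
\end{equation}
In the following bounds, $o(1)$ tends to zero with $h$, uniformly in $\varphi$, $\Phi$ and the trajectory.
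\begin{itemize}
\item[(1)] By Lemma \ref{lem:basic} (1) and the uniform continuity of the $f_i$ on $Q$, the first term is at most $2R\,\p(|\theta_0|>2R)+o(1)\le2\E(|\theta_0|-R)_++o(1)$.
\item[(2)] Outside $Q$ we have $|\theta|>3R$, so $|\psi(\theta)|\le(\kappa+2)(|\theta|-R)$. By Lemma \ref{lem:basic} (1), the second term is at most $(\kappa+2)\E(|\theta_0|-R)_++o(1)$.
\item[(3)] The function $\psi\mathbf 1_Q$ is bounded by $(\kappa+1)R$. By Lemma \ref{lem:basic} (2) and Pinsker's inequality, the third term is at most $\sup_\theta|\int_Q\psi(\vartheta)o_h(\theta,\vartheta)d\vartheta|+o(1)$.
\end{itemize}
Fix $h$ so that the three $o(1)$ terms add up to at most $\eps/3$.

We now choose $\Phi$. Divide $Q$ into equal cubes of side at most $\delta$. Cut the cube with center $c$ into parallel slabs with volume fractions $f_i(c)$, and shrink each slab of positive volume about its own center by the factor $1-\delta$. By Step 1, some $\Phi\in\cG_{\kappa R}$ maps every shrunken slab of type $i$ into $\bB(a_i,\delta)$. The average of $\psi$ over each small cube then tends to zero with $\delta$, uniformly in the cube and in $\varphi$. The densities $o_h(\theta,\cdot)$ are bounded and Lipschitz, uniformly in $\theta$. Hence the supremum in (3) is at most $\eps/3$ for small $\delta$.

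Finally, we replace $\Phi$ by a block as in \eqref{eq:group}, with accuracy $\eps'$. This adds an error of at most $\eps'(C+R+\E(|\theta_0|-R)_+)$. For small $\eps'$, Kantorovich duality gives \eqref{eq:local}.

{\bf Step 3: Contraction at infinity}. We store the outcome far away and let the weight decay bring it back, together with any distant mass. Let $C_0$ bound $\|\xi_t\|_{L^2}$ in Lemma \ref{lem:basic} (1) for pauses of every length. Take a finite kernel $K_0$ on the points $a_i$, with Lipschitz coefficients, such that $K_0(a_i)=\delta_{a_i}$. Choose $\Gamma$ so large that $K_2(\theta):=K_0(\theta/\Gamma)$ is $\eps/(1+C_0)$-Lipschitz into $\cP_1$. Choose $t_0$ with $e^{-\lambda t_0}\le\eps$.

Let $z_1$ be a block from Step 2 for the kernel $\sum_if_i\delta_{e^{\lambda t_0}\Gamma a_i}$. Let $z_2$ be one for $K_2$, with an admissible radius $R_2\ge2\Gamma\max_i|a_i|+C_0^2/\eps$. Run $z_1$, a pause of length $t_0$, and then $z_2$.

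The position at the start of $z_2$ is $\vartheta=u+\xi$, where $u$ is $e^{-\lambda t_0}$ times the position at the end of $z_1$, and $\|\xi\|_{L^2}\le C_0$. With $\nu=\sum_i\E[f_i(\theta_0)]\delta_{\Gamma a_i}$, the bound \eqref{eq:local} gives
\[
\cW_1(\Law(u),\nu)\le r:=\eps\kappa'(1+\E|\theta_0|).
\]
Since $\nu K_2=\Law(\theta_0)K$, the Lipschitz bound on $K_2$ yields $\cW_1(\Law(\vartheta)K_2,\Law(\theta_0)K)\le r+\eps$. The function $(|\cdot|-R_2/2)_+$ is $1$-Lipschitz and vanishes on the support of $\nu$. Therefore
\[
\E(|\vartheta|-R_2)_+\le\E(|u|-R_2/2)_++\E(|\xi|-R_2/2)_+\le r+\frac{C_0^2}{2R_2}\le r+\eps .
\]
By \eqref{eq:local} for $z_2$, the total error is at most $\eps+(\kappa'+1)(r+\eps)\le C(d)\,\eps(1+\E|\theta_0|)$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Reading the population through the residual}

\begin{proof}[{\bf Proof of Lemma \ref{lem:semigroup}}]
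Closure under limits follows from the triangle inequality. Let $\Psi_1,\Psi_2\in\cS$. Lemma \ref{lem:basic} (1) implies $1+M_1(\Psi_1\rho)\le C(1+M_1(\rho))$. For blocks $z_1$ and $z_2$, we then have
\[
\sd(S^{z_2}S^{z_1},\Psi_2\Psi_1)\le\mathrm{Lip}(S^{z_2})\,\sd(S^{z_1},\Psi_1)+C\,\sd(S^{z_2},\Psi_2).
\]
The Lipschitz constant is finite by Proposition \ref{prop:stab}. Choose $z_2$ first and $z_1$ afterwards.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:coin}}]
Write $p=p(\rho)$, $q=q(\rho)$ and $j(i)=\mathbf 1_A(i)$. All estimates are uniform in $p\in\cP(I)$. During a pause, the drift is $b(\theta,m)=-\lambda\theta-2m\nabla g(\theta)$, where $m$ is the current mean of $g$.

Choose $w_0$ with $\nabla g(w_0)\ne0$, and let $e$ be the unit vector in this direction. Choose $w_1=w_0+\delta e$ with $\delta>0$ so small that $e\cdot\nabla g>0$ on the segment $[w_0,w_1]$. Then $g(w_1)>g(w_0)$, and the functions
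\[
v_j(q):=e\cdot b\big(w_j,(1-q)g(w_0)+qg(w_1)\big),\qquad j=0,1,
\]
are affine with nonzero slopes.

{\bf Step 1: The counter}. For a large integer $L$, put
\[
\ell=L^{-4},\qquad h=L^{-9},\qquad \bar k=L^{11}.
\]
Choose sites $a_{i,c}$, indexed by $i\in I$ and integers $|c|\le L^7$, at mutual distances at least $3\ell$ and such that
\begin{equation}\label{eq:sites}
|a_{i,c}-w_{j(i)}|\le CL^{-1/2}.
\end{equation}
This is possible because $d\ge2$: a planar square grid with spacing $3\ell$ and $O(L^7)$ points has diameter $O(L^{7/2-4})$.

For $|c|<L^7$ and $\theta\in\bB(a_{i,c},\ell)$, define
\[
K_L(\theta)=\sum_\pm\frac12\Big(1\pm\frac{e\cdot(\theta-a_{i,c})}{\ell}\Big)\delta_{a_{i,c\pm1}} .
\]
These balls are closed and disjoint, so $K_L$ extends continuously to a finite kernel supported on the sites. Starting from $\sum_ip_i\delta_{a_{i,0}}$, perform $\bar k$ rounds. Each round consists of a pause of length $h$ followed by an exact application of $K_L$. By Lemmas \ref{lem:kernel} and \ref{lem:semigroup}, the resulting law on the sites is an attainable function of $\rho$.

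This law is the terminal law of a process $(\theta_t)_{t\le\bar kh}$ that jumps according to $K_L$ at the times $h,2h,\dots$ and otherwise solves
\[
d\theta_t=b(\theta_t,m_t)dt+\sqrt{2\beta}\,dB_t,\qquad m_t=\E g(\theta_t).
\]
The function $m_t$ is deterministic and bounded by $C_\sigma$. Let $a_{i_k,c_k}$ be the site at the start of round $k=0,1,\dots$, and let $\cF_k$ be the history up to that moment.

{\bf Step 2: One round}. Call a round \emph{good} if, until its jump, the process stays within distance $\ell$ of its starting site. The drift is bounded by $C$ on this ball, $Ch\le\ell/2$ for large $L$, and $\ell^2/h=L$. Given $\cF_k$, round $k$ therefore fails to be good with probability at most $Ce^{-L/C}$.

Let $\Delta_k=c_{k+1}-c_k$ if round $k$ is good and $|c_k|<L^7$, and let $\Delta_k=0$ otherwise. Then $|\Delta_k|\le1$. In a good round, the displacement before the jump is
\[
\sqrt{2\beta}\,(B_{(k+1)h}-B_{kh})+\int_{kh}^{(k+1)h}b(a_{i_k,c_k},m_t)dt+O(\ell h).
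\]
The Brownian increment has conditional mean zero. By the Cauchy-Schwarz inequality, its expectation over the good event is exponentially small in $L$. On $\{|c_k|<L^7\}$, the definition of $K_L$ thus gives
\begin{equation}\label{eq:bias}
\E[\Delta_k\,|\,\cF_k]=\frac1\ell\int_{kh}^{(k+1)h}e\cdot b(a_{i_k,c_k},m_t)\,dt+O(L^{-9}).
\end{equation}
Since $h/\ell=L^{-5}$, we have $|\E[\Delta_k|\cF_k]|\le CL^{-5}$ in all cases.

{\bf Step 3: The residual stays nearly constant}. Write $\sum_{r<k}\Delta_r$ as a martingale $\cM_k$ plus a predictable part. For $k\le\bar k$, the latter is bounded by $CL^6$. Doob's inequality gives $\E\max_{k\le\bar k}\cM_k^2\le4L^{11}$. Hence the event
\[
E_L:=\Big\{\text{all $\bar k$ rounds are good and }\max_{k\le\bar k}|\cM_k|\le L^{23/4}\Big\}
\]
has probability $1-o(1)$ as $L\to\infty$. On $E_L$, for large $L$, induction on $k$ shows that
\[
i_k=i_0,\qquad c_k=\sum_{r<k}\Delta_r,\qquad |c_k|\le CL^6+L^{23/4}<L^7\qquad(k\le\bar k).
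\]
By \eqref{eq:sites}, on this event $\theta_t$ stays within $CL^{-1/2}$ of $w_{j(i_0)}$ at all times. Since $g$ is bounded and Lipschitz,
\begin{equation}\label{eq:resid}
\sup_{t\le\bar kh}\big|m_t-(1-q)g(w_0)-qg(w_1)\big|=o(1).
\end{equation}

{\bf Step 4: Reading the counter}. Insert \eqref{eq:sites} and \eqref{eq:resid} into \eqref{eq:bias}. On $E_L$ we obtain $\E[\Delta_k|\cF_k]=L^{-5}(v_{j(i_0)}(q)+o(1))$, uniformly in $k<\bar k$. Summing over $k$ gives
\[
L^{-6}c_{\bar k}=v_{j(i_0)}(q)+o(1)\qquad\text{on }E_L .
\]
Let $\hat q(i,c)$ be the projection of $v_{j(i)}^{-1}(L^{-6}c)$ onto $[0,1]$. Then $\hat q(i_{\bar k},c_{\bar k})=q+o(1)$ on $E_L$. Apply the stochastic matrix that sends $(i,c)$ to $\delta_i\otimes\Ber(\hat q(i,c))$. The result is attainable, and it converges to $p\otimes\Ber(q)$ uniformly in $\rho$. The limit is therefore attainable.
\end{proof}

\subsection{The universality theorem}

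\begin{proof}[{\bf Proof of Theorem \ref{thm:universal}}]
Consider \eqref{eq:cyl}. After an affine change of variables, we may assume that $f$ takes values in $[0,1]^k$. By Lemma \ref{lem:kernel},
\[
p(\rho):=\int\bigotimes_{r=1}^k\Ber(f_r(\theta))\,\rho(d\theta)\in\cP(\{0,1\}^k)
\]
is attainable. Under this law, the $r$-th coordinate equals one with probability $\ang{\rho,f_r}$. We apply Lemma \ref{lem:coin} to this event $l$ times, for each $r$. Each application leaves the law of the existing coordinates unchanged, so
\[
p(\rho)\otimes\bigotimes_{r=1}^k\Ber(\ang{\rho,f_r})^{\otimes l}
\]
is attainable. Now apply the stochastic matrix that evaluates $\psi$ at the $k$ sample means of the new coordinates. The result is the $l$-th Bernstein polynomial of $\psi$, evaluated at $\ang{\rho,f}$. As $l\to\infty$, it converges to $\psi(\ang{\rho,f})$ uniformly. This proves the first claim.

For the second, cover $\cK$ by finitely many open sets, on the $j$-th of which $\Psi$ stays within $\eps$ of a finitely supported measure $\nu_j$. Let $\chi=(\chi_j)$ be a subordinate partition of unity. By convexity of $\cW_1$, the mixture $\sum_j\chi_j(\rho)\nu_j$ is within $\eps$ of $\Psi\rho$.

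By the Stone-Weierstrass theorem, $\chi$ is a uniform limit on $\cK$ of vectors of polynomials in integrals $\ang{\rho,f_r}$ of bounded continuous functions. Projecting such a vector onto the simplex does not increase its Euclidean distance to $\chi$. This gives a cylindrical map within $2\eps$ of $\Psi$ on $\cK$. Since $M_1$ is bounded on $\cK$, the first claim provides a learning map within $3\eps$, which suffices.
\end{proof}

\section{Proofs of Section \ref{sec:periodic}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:periodic}}]
The vectors $\ang{\nu,f}$ with $\nu$ finitely supported are dense in the compact convex set $\cY$. A partition of unity on $\cY$, composed with the projection onto $\cY$, therefore gives a cylindrical map $\Psi$ with
\[
|\ang{\Psi\rho,f}-H(\ang{\rho,f})|\le\eps/2\qquad\text{for all }\rho .
\]
Enlarge $R_0$ so that all the atoms of $\Psi$ lie in $\bB(0,R_0-1)$. By Theorem \ref{thm:universal} (1) and Proposition \ref{prop:stab} (2), there are a block $z$ and $\delta>0$ such that
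\[
\cW_1(S^{z'}\rho,\Psi\rho)\le\min\{1,\eps/(2C_1\sqrt k)\}
\]
whenever $M_1(\rho)\le R_0$ and $\sup_t|z'_t-z_t|\le\delta$. Each such $S^{z'}$ preserves the set $\{M_1\le R_0\}$. Since $f$ is $C_1\sqrt k$-Lipschitz, the periodic extension of $z$ has the stated property.
\end{proof}

We next record the usual nested interval argument for horseshoes.

\begin{lemma}\label{lem:nested}
Let $u_1,u_2,\dots:[0,1]\to\R$ be continuous, and suppose that the range of $u_1$ contains $[a,b]$. Let $I_k\subset[a,b]$ be closed intervals. Suppose that each $I_k$ contains points $\alpha_k,\alpha'_k$ such that $u_k(s)=\alpha_k$ implies $u_{k+1}(s)\le a$, and $u_k(s)=\alpha'_k$ implies $u_{k+1}(s)\ge b$. Then some $s$ satisfies $u_k(s)\in I_k$ for all $k$.
\end{lemma}
\begin{proof}
If the image of a compact interval under $u_k$ contains $[a,b]$, then some compact subinterval is mapped exactly onto $I_k$. The image of this subinterval under $u_{k+1}$ again contains $[a,b]$. We obtain nested compact intervals, and we take $s$ in their intersection.
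\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:chaos}}]
Apply Theorem \ref{thm:periodic} with $f=g$, so that $\cY=[\inf g,\sup g]$. For the first claim, let $H$ send $J_i$ to the midpoint of $J_{\pi(i)}$, and take $\eps$ small.

For the second, choose $[a,b]\subset(\inf g,\sup g)$ containing all the $J_i$. Let $H$ send their left endpoints to $\inf g$ and their right endpoints to $\sup g$, and take $\eps\le\min\{a-\inf g,\sup g-b\}$. Choose $\theta',\theta''$ with $g(\theta')\le a$ and $g(\theta'')\ge b$, and take $R_0\ge|\theta'|+|\theta''|$. Lemma \ref{lem:nested}, with the index shifted by one, applies to the predictions generated by $\rho_0=(1-s)\delta_{\theta'}+s\delta_{\theta''}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:poc}}]
The number $u_0=\ang{\gamma_0,g}$ lies strictly between $\inf g$ and $\sup g$. We may assume that $\inf g+\eps<u_0<\sup g-\eps$. Choose a continuous $H$ that equals $\sup g$ on $[\inf g,u_0]$ and $\inf g$ on $[\sup g-\eps,\sup g]$. Take $z$ from Theorem \ref{thm:periodic}, with $R_0=M_1(\gamma_0)$. For small $\delta$, that theorem applies to every path of \eqref{eq:noisy}. Hence
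\begin{equation}\label{eq:alt}
\ang{\rho_{j\tau},g}\ge\sup g-\eps\quad(j\text{ odd}),\qquad \ang{\rho_{j\tau},g}\le\inf g+\eps\quad(j\ge2\text{ even}).
\end{equation}

Now fix $N$. Since $z$ is periodic, $(\Xi_{j\tau},\theta^{1,N}_{j\tau},\dots,\theta^{N,N}_{j\tau})_{j\ge0}$ is a time-homogeneous Markov chain. It is Feller, because the coefficients are locally Lipschitz with linear growth. Its first moments are bounded by Lemma \ref{lem:basic} (1). The Krylov-Bogolyubov argument therefore gives an invariant law. The joint process is an Ornstein-Uhlenbeck process with an added bounded drift, so by Girsanov's theorem all its transition probabilities are equivalent to Lebesgue measure.

Doob's theorem states that a chain with an invariant law and mutually equivalent transition probabilities converges to that law in total variation from every starting point; see \cite{kulik}. Thus $\E\ang{\rho^{1,N}_{j\tau},g}$ converges as $j\to\infty$. Comparing its limit with the two bounds in \eqref{eq:alt} proves the theorem.
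\end{proof}

\section{Proofs of Section \ref{sec:regret}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:regret}}]
Choose test potentials $D$ and $V$ with disjoint supports in $\bB(0,5)$ such that
\[
|D|\le1,\quad D=\pm1\text{ on }\bB(\pm e_1,1/2),\qquad |V|\le1/4,\quad V=-1/4\text{ on some ball }B_* .
\]
Let $L_D\ge1$ be the Lipschitz constant of $D$, and put $\eps=1/(300L_D)$. For $u\in[-1,1]$, define
\[
\nu_u=\frac{1+u}2\delta_{e_1}+\frac{1-u}2\delta_{-e_1},\qquad H(u)=\max\{-1,\min\{1,8|u|-5\}\}.
\]
Then $\ang{\nu_u,D}=u$, $H(\pm1/2)=-1$ and $H(\pm3/4)=1$.

{\bf Step 1: Three kinds of blocks}. \emph{The seed.} By Lemma \ref{lem:kernel} for constant kernels, there are blocks $\mathsf I_0$ and $\mathsf I_1$ that bring the mean of $D$ below $-3/4$ and above $3/4$, respectively. They can be chosen to do so from every law obtained from $\gamma_0$ by a pause, because these laws have bounded first moments. By prefixing a pause, we make their lengths equal. For $s\in[0,1]$, let $\mathsf I_s=(1-s)\mathsf I_0+s\mathsf I_1$. Fix $R_0\ge8$ that bounds the terminal first moment of all $\mathsf I_s$-trajectories with initial law $\gamma_0$.

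\emph{The chaotic block.} There is a block $\mathsf A$, of length $\tau_A$, such that
\begin{align}
|\ang{S^{\mathsf A}\rho,D}-H(\ang{\rho,D})|&\le\eps&&\text{if }M_1(\rho)\le R_0,\label{eq:A1}\\
\E\,\mathrm{dist}(\theta_{\tau_A},\{\pm e_1\})&\le\eps&&\text{for all $\mathsf A$-trajectories with }\E|\theta_0|\le R_0 .\label{eq:A2}
\end{align}
To construct it, first approximate the cylindrical map $\rho\mapsto\nu_{H(\ang{\rho,D})}$ by Theorem \ref{thm:universal}. At the end of this block, all the trajectories in question have first moments bounded by a constant. Then append a sufficiently accurate block from Lemma \ref{lem:kernel} for the kernel $\theta\mapsto\nu_{D(\theta)}$. This kernel is supported on $\{\pm e_1\}$ and preserves the mean of $D$.

\emph{The tests.} Fix $\eps'\in(0,\eps]$ with $(1+\eps')e^{-\lambda\tau_A}<1$. For $\Lambda\ge1$ and $\omega=\pm1$, let $\mathsf Q_\omega$ be the block from Lemma \ref{lem:flow} for the potential $\Lambda(V-\omega D)$, with accuracy $\eps'$. The two tests have a common length $\tau_Q\le\min\{1,\tau_A\}$. We will choose $\Lambda$, and then $\tau_Q$.

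Consider a $\mathsf Q_\omega$-trajectory with $\E\,\mathrm{dist}(\theta_0,\{\pm e_1\})\le\eps$. Then $\E|\theta_0|\le2$, so the error in Lemma \ref{lem:flow} (3) has mean at most $4\eps$. With probability at least $1-2\eps$, $\theta_0$ lies in one of the balls $\bB(\pm e_1,1/2)$, where the flow is stationary and $V=0$. Using $|V-\omega D|\le1$, we obtain
\begin{equation}\label{eq:test}
\E|\theta_{\tau_Q}|\le R_0,\qquad |\E D(\theta_{\tau_Q})-\E D(\theta_0)|\le8L_D\eps,\qquad \big|\E\cL^{\mathsf Q_\omega}(\theta_\cdot)+\Lambda\omega\E D(\theta_0)\big|\le8\eps\Lambda\le\frac\Lambda{20}.
\end{equation}

For $s\in[0,1]$ and signs $\omega=(\omega_k)_{k\ge1}$, consider the bounded Lipschitz stream
\[
\mathsf I_s,\ \mathsf A,\ \mathsf Q_{\omega_1},\ \mathsf A,\ \mathsf Q_{\omega_2},\ \mathsf A,\ \dots
\]
Let $t_k$ be the starting time of the $k$-th test, and call $[t_k,t_{k+1}]$ the $k$-th \emph{cycle}. By induction, \eqref{eq:A2} and \eqref{eq:test} apply in every cycle, both to the mean-field neuron and to each neuron of every finite network. Put
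\[
u_k(s)=\ang{\rho_{t_k},D},\qquad u^N_k(s)=\ang{\rho^{1,N}_{t_k},D}.
\]
These numbers depend on the signs only through $\omega_1,\dots,\omega_{k-1}$. Steps 2 and 3 hold for every admissible $\Lambda$ and $\tau_Q$.

{\bf Step 2: Finite networks cannot guess the signs}. Replacing $s$ by $s'$ changes the stream only during the seed. There, the drift of neuron $i$, as a function of the configuration, changes by a bounded amount that is at most
\[
C|s-s'|\Big(1+|\theta^i|+\frac1{N-1}\sum_{j\ne i}|\theta^j|\Big).
\]
Second moments are bounded during the seed. By Girsanov's theorem, the relative entropy between the two $N$-neuron laws at its end is at most $CN|s-s'|^2$. Afterwards the two systems follow the same Markov evolution, which cannot increase relative entropy. Pinsker's inequality gives
\[
|u^N_k(s)-u^N_k(s')|\le C\sqrt N\,|s-s'|\qquad\text{for all }k\text{ and }\omega .
\]
Choose a grid $\Gamma_N\subset[0,1]$ with at most $C\sqrt N$ points, such that every $s$ has a grid point $s'$ for which this bound is at most $1/20$.

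Let the $\omega_k$ be independent uniform signs. If $(a_k)$ is predictable and $|a_k|\le1$, then $\exp(\frac1{10}\sum_{k\le J}\omega_ka_k-\frac J{200})$ is a supermartingale in $J$. Its maximal inequality gives
\[
\p\Big(\sum_{k\le J}\omega_ka_k>\frac J{20}+10r\ \text{ for some }J\Big)\le e^{-r}.
\]
Apply this to $a_k=u^N_k(s')$ for every $N\ge2$ and $s'\in\Gamma_N$, with $r=\log(4N^2|\Gamma_N|)$. Apply it also to $a_k\equiv1$ and $a_k\equiv-1$, with $r=2$. The total failure probability is at most $1/4+2e^{-2}<1$. We can therefore fix a deterministic sequence $\omega$ such that, for all $J$, $N\ge2$ and $s\in[0,1]$,
\begin{equation}\label{eq:noguess}
\sum_{k\le J}\omega_ku^N_k(s)\le\frac J{10}+C\log N,\qquad\Big|\sum_{k\le J}\omega_k\Big|\le\frac J{20}+20 .
\end{equation}

{\bf Step 3: The mean-field network guesses all of them}. The functions $u_k$ are continuous by Proposition \ref{prop:stab}. Since $H$ is $8$-Lipschitz, \eqref{eq:A1} and \eqref{eq:test} give
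\[
|u_{k+1}(s)-H(u_k(s))|\le65L_D\eps\le1/4 .
\]
As $s$ varies, the mean of $D$ at the end of the seed takes both values $1/2$ and $3/4$. By \eqref{eq:A1}, the range of $u_1$ thus contains $[-3/4,3/4]$. Apply Lemma \ref{lem:nested} to the intervals with endpoints $\alpha_k=\omega_k/2$ and $\alpha'_k=3\omega_k/4$. It gives a value of $s$ such that
\begin{equation}\label{eq:guess}
\omega_ku_k(s)\ge1/2\qquad\text{for all }k .
\end{equation}
We fix this value. Although it depends on the whole sequence $\omega$, \eqref{eq:noguess} still applies, because it holds for all $s$.

{\bf Step 4: The other costs}. Up to a term that depends only on the data and cancels in every regret,
\[
F(\rho,z)=G(\rho,x)-2y\ang{\rho,\bar\sigma(x,\cdot)},\qquad G(\rho,x):=\ang{\rho,\sigma(x,\cdot)}^2+\beta D_{KL}(\rho\|\gamma_0)\ge0 .
\]
We drop that term. Below, $C_A$ denotes constants independent of $\Lambda,\tau_Q,s,\omega$ and $N$, while $C_\Lambda$ may also depend on $\Lambda$. Over one copy of $\mathsf A$, the label term contributes at most $C_A$ in absolute value, for any flow of measures. We claim that, if $\tau_Q$ is small enough in terms of $\Lambda$,
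\begin{equation}\label{eq:G}
\int_{t_k}^{t_{k+1}}\big(G(\rho_t,X_t)+M_2(\rho_t)\big)dt\le C_A\qquad\text{for all }k .
\end{equation}

By Lemma \ref{lem:flow}, a test changes $\|\theta\|_{L^2}$ from $r$ to at most $(1+\eps')r+7$. By Lemma \ref{lem:basic} (1), the block $\mathsf A$ changes it from $r$ to at most $e^{-\lambda\tau_A}r+C_A$. Our choice of $\eps'$ then gives $M_2(\rho_t)\le C_A$ throughout every copy of $\mathsf A$. At time $r$ after the start of such a copy, Lemma \ref{lem:basic} (2), applied over a window of length $r\wedge1$, gives $\int\rho_t\log\rho_t\le C_A(1+\log_+(1/r))$. This is integrable in $r$, so $\mathsf A$ contributes at most $C_A$ to \eqref{eq:G}.

During a test and the block before it, the labels are bounded by $C_\Lambda/\tau_Q$. Lemma \ref{lem:basic} (1) gives $M_2(\rho_t)\le C_\Lambda$ during the test. Lemma \ref{lem:basic} (2), applied on $[t-\tau_Q^2,t]$, gives $\int\rho_t\log\rho_t\le C_\Lambda+d\log(1/\tau_Q)$. The test therefore contributes at most $C_\Lambda\tau_Q(1+\log(1/\tau_Q))$, which is at most one for small $\tau_Q$. This proves \eqref{eq:G}.

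{\bf Step 5: Comparing the losses}. We sum over the first $J$ cycles. By \eqref{eq:test}, \eqref{eq:guess} and \eqref{eq:G},
\begin{equation}\label{eq:lossmf}
\int_{t_1}^{t_{J+1}}F(\rho_t,Z_t)dt\le-J(0.45\Lambda-C_A).
\end{equation}
By \eqref{eq:test}, \eqref{eq:noguess} and $G\ge0$,
\begin{equation}\label{eq:lossN}
\int_{t_1}^{t_{J+1}}F(\rho^{1,N}_t,Z_t)dt\ge-J(0.15\Lambda+C_A)-C\log N .
\end{equation}

For a fixed measure $\nu$, Lemma \ref{lem:flow} (2) shows that the label terms of the tests add up to
\[
\Lambda J\ang{\nu,V}-\Lambda\ang{\nu,D}\sum_{k\le J}\omega_k ,
\]
with an error of at most $JM_1(\nu)$. The variational formula for relative entropy gives $M_1(\nu)\le\tau_A\beta D_{KL}(\nu\|\gamma_0)+C_A$, so this error is absorbed by $G$. Together with \eqref{eq:noguess}, we obtain
\begin{equation}\label{eq:losslow}
\int_{t_1}^{t_{J+1}}F(\nu,Z_t)dt\ge-J(0.3\Lambda+C_A)-20\Lambda\qquad\text{for every }\nu .
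\end{equation}
For the uniform law $\nu_*$ on $B_*$, we have $\ang{\nu_*,V}=-1/4$ and $\ang{\nu_*,D}=0$. Hence
\begin{equation}\label{eq:lossup}
\int_{t_1}^{t_{J+1}}F(\nu_*,Z_t)dt\le-J(0.25\Lambda-C_A).
\end{equation}

Take one constant $C_A$ valid in these four bounds. Choose $\Lambda$ with $0.1\Lambda-2C_A\ge\tau_A+1$, and then choose $\tau_Q$ as in Step 4. Given $T$, let $J$ be the number of completed cycles, so that $J(\tau_A+1)\ge T-C$. On any part of $[0,t_1]$ and on the incomplete cycle, the loss of any flow is at least $-C$. The losses of $\rho_t$ and $\nu_*$ there are at most $C$, by the estimates of Step 4. Comparing \eqref{eq:lossmf} with \eqref{eq:losslow}, and \eqref{eq:lossN} with \eqref{eq:lossup}, we conclude that
\begin{align*}
\cR_S(T)&\le-J(0.15\Lambda-2C_A)+C\le C-T,\\
\cR_S(T;N)&\ge J(0.1\Lambda-2C_A)-C\log N\ge T-C\log N .
\end{align*}

Finally, $U$ has the same label term as $F$, and its other terms are nonnegative. By exchangeability, the label term of $\hat\rho^N_t$ has the same mean as that of $\rho^{1,N}_t$. Thus \eqref{eq:lossN} holds for $\E U(\hat\rho^N_t,Z_t)$. By \eqref{eq:G}, we may choose $C_A$ so that \eqref{eq:lossmf} also holds for $U(\rho_t,Z_t)$. Subtracting these two bounds gives \eqref{eq:sepU}.
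\end{proof}

\end{document}
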